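\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\TCP}{TCP}
\DeclareMathOperator{\LCP}{LCP}

\begin{document}
\begin{center}
{\large An Exact Criterion for Symmetric Q-tensors\\ of Symmetric Rank Three or with Few Negative Terms}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A tensor has the Q-property when its complementarity problem is solvable for every right-hand side. For a real symmetric tensor, let $N$ and $N_0$ be the parts of the standard simplex where its form is negative and non-positive, respectively. We prove that a tensor of real symmetric rank at most three, of any order $m\ge2$ and any dimension, is a Q-tensor if and only if $N$ cannot be contracted to a point within $N_0$. No ${\rm R}_0$ or non-degeneracy assumption is made. The same criterion holds, with no bound on the rank, for even order tensors that have a symmetric decomposition with at most one negative term, and for symmetric matrices with at most two negative eigenvalues. For ${\rm R}_0$-tensors in these classes, it says that the Q-property is equivalent to non-zero degree. We also determine all numbers of positive and negative terms for which the criterion is valid. In particular, it fails at symmetric rank four in every order.
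\end{abstract}

\section{Introduction}
Let $M\in\R^{n\times n}$ and $q\in\R^n$. The linear complementarity problem $\LCP(M,q)$ \cite{CPS} asks for a vector $x$ with
$$x\ge0,\qquad Mx+q\ge0,\qquad x\cdot(Mx+q)=0.$$
One calls $M$ a Q-matrix if there is a solution for each $q$, and an ${\rm R}_0$-matrix if $q=0$ admits only $x=0$. Exact descriptions of the Q-property are known in special classes. These include non-negative matrices \cite{Murty}, ${\rm P}_0$-matrices \cite{AC}, symmetric copositive matrices \cite{GowdaQ}, rank one matrices \cite{SSW}, matrices of order three \cite{GK} and, recently, triangular and bidiagonal southwest matrices \cite{PGS}.

Replacing $Mx$ by the homogeneous map $\A x^{m-1}$ of an $m$th order tensor gives the tensor complementarity problem $\TCP(\A,q)$, and with it Q-tensors and ${\rm R}_0$-tensors \cite{SQ}. The Q-property has been characterized for non-negative tensors \cite{SQ}, strong ${\rm P}_0$-tensors \cite{HSW} and Z-tensors \cite{GLQX}. The standard general test is that an ${\rm R}_0$-tensor of non-zero degree is a Q-tensor \cite{GowdaP}. It does not apply outside ${\rm R}_0$, and its converse is false already for matrices \cite{Howe}.

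Sharma and Palpandi \cite{SP} approached the problem through the decomposition of a symmetric tensor into rank one terms. They showed that $w^{\otimes m}$ is a Q-tensor exactly when it is positive, and that in dimension two a Q-tensor of symmetric rank two is ${\rm R}_0$. They left symmetric rank three and higher open. Their work raises the question of how far the number and the signs of the terms can yield an exact criterion.

We study a criterion that uses only the sign of the form $\A x^m$ on the simplex: \emph{the set where the form is negative cannot be contracted to a point within the set where it is non-positive}. We prove that this is necessary and sufficient for the Q-property, in every dimension, for
\begin{enumerate}
\item[(a)] tensors of real symmetric rank at most three, of any order $m\ge 2$;
\item[(b)] even order tensors with at most one negative term, or no positive term;
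\item[(c)] symmetric matrices with at most two negative eigenvalues.
\end{enumerate}
This is Theorem \ref{main}. It covers Q-tensors that are not ${\rm R}_0$. For ${\rm R}_0$-tensors in these classes it gives the converse of the degree test (Corollary \ref{degcor}). The list is complete: for all other bounds on the numbers of terms, there is an ${\rm R}_0$ Q-tensor whose negative set is contractible (Theorem \ref{sharp}).

Sufficiency combines the deformation method of critical point theory \cite{AR} with an analysis of solutions that escape to infinity. Most of the work goes into necessity, where an unsolvable $q$ has to be constructed from topological information alone.

Section 2 fixes the notation. Subsection 3.1 treats sufficiency, Subsections 3.2--3.4 treat the three classes, and Subsection 3.5 gives the classification. Section 4 concludes.

\section{Preliminaries}
Throughout, $m\ge2$. We write $e_i$ for the coordinate vectors, $\one$ for the vector of ones, $\Delta=\{x\ge0:\one\cdot x=1\}$, and $K^*$ for the dual of a cone $K$. For a real tensor $\A=(a_{i_1\dots i_m})$ of dimension $n$, put
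$$(\A x^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}.$$
A solution of $\TCP(\A,q)$ is an $x\ge0$ whose \emph{slack} $\A x^{m-1}+q$ is non-negative and orthogonal to $x$. If one exists, $q$ is \emph{solvable}.

For an ${\rm R}_0$-tensor, solutions stay bounded when $q$ does \cite[Proposition 2.1]{GowdaP}, so the solvable vectors form a closed set. The degree $\deg\A$ of such a tensor is the local degree of $x\mapsto\min(x,\A x^{m-1})$ at $0$.

For any matrix $M$, the solvable vectors form a finite union of closed complementary cones \cite{CPS}. Hence, if $M$ is a Q-matrix and $q,d\in\R^n$, one of these cones contains both $q$ and $q+\varepsilon d$ for some $\varepsilon>0$. These two vectors then have solutions $x_0$ and $x$ with
\begin{equation}\label{cross}
x\cdot(Mx_0+q)=0,\qquad x_0\cdot(Mx+q+\varepsilon d)=0.
\end{equation}

\subsection{Symmetric tensors}
From now on $\A$ is symmetric and $f(x)=\A x^m=x\cdot\A x^{m-1}$, so that $\A x^{m-1}=\nabla f(x)/m$. There are real vectors with
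\begin{equation}\label{dec}
\A=\sum_{j=1}^p w_j^{\otimes m}-\sum_{j=1}^s v_j^{\otimes m};
\end{equation}
see \cite{CGLM}. The least possible $p+s$ is the \emph{symmetric rank} $\Sym(\A)$. For odd $m$ the signs can be absorbed into the vectors. For even $m$, we say that $\A$ has \emph{type} $(p,s)$ if it can be written as in \eqref{dec}, zero vectors being allowed. Set
$$N=\{x\in\Delta:f(x)<0\},\qquad N_0=\{x\in\Delta:f(x)\le0\}.$$

\begin{definition}
$\A$ satisfies \emph{condition} (C) if there is no point $z\in N_0$ such that the inclusion $N\to N_0$ is homotopic to the constant map with value $z$.
\end{definition}

Thus (C) holds if $N_0$ is empty, if two points of $N$ cannot be joined in $N_0$, or if a loop in $N$ cannot be contracted in $N_0$. It fails if $N$ is empty and $N_0$ is not. It depends only on the homotopy type of the pair $(N_0,N)$.

We will use the following theorem of Sylvester.

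\begin{theorem}[{see \cite[Theorem 3.2]{Reznick}}]\label{syl}
Let a real binary form of degree $k$ be a real linear combination of $r$ $k$th powers of real linear forms, and not a multiple of one such power. Then it has at most $r$ real zero lines, counted with multiplicity.
\end{theorem}

\section{Main Results}
\subsection{Sufficiency of the criterion}

\begin{lemma}\label{dense}
If a symmetric tensor satisfies {\rm(C)}, the solvable vectors are dense in $\R^n$. In particular, it is a Q-tensor if it is also ${\rm R}_0$ or if $m=2$.
\end{lemma}
\begin{proof}
Suppose that no vector within distance $2\varepsilon$ of $q$ is solvable, and put $\Phi(x)=f(x)/m+q\cdot x$. For $x\ge0$, let $v_i=-\partial_i\Phi(x)$ if $x_i>0$ or $\partial_i\Phi(x)<0$, and $v_i=0$ otherwise. Then $x$ solves $\TCP(\A,q+v)$, so $|v|\ge2\varepsilon$. At all points of $\R^n_+$ near $x$, the direction $v/|v|$ is feasible and $\Phi$ has derivative less than $-\varepsilon$ along it. A smooth partition of unity gives a bounded vector field with the same two properties on all of $\R^n_+$. Its forward flow exists for all time, preserves $\R^n_+$, and lowers $\Phi$ at rate at least $\varepsilon$.

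By the triangulation of semialgebraic functions \cite[Chapter 9]{BCR}, there is $\eta>0$ such that $N$ deformation retracts onto $S=\{x\in\Delta:f\le-\eta\}$, and $\{x\in\Delta:f\le\eta\}$ onto $N_0$. On the cone over $\{x\in\Delta:f\ge\eta\}$ we have $\Phi\ge-C$ for some $C>0$. So $U=\{x\ge0:\Phi(x)<-C\}$ projects radially into $\{x\in\Delta:f<\eta\}$.

For large $\lambda$, we have $\lambda S\subset U$. The flow preserves $U$ and carries the compact convex set $\lambda\Delta$ into $U$. Hence $U\ne\emptyset$ and $\lambda S$ contracts to a point in $U$. Projecting and retracting, we see that (C) fails.
\end{proof}

If $\Sym(\A)\le3$, we write
\begin{equation}\label{three}
f(x)=g(Wx),\qquad g(\xi)=\sum_{j=1}^3\sigma_j\xi_j^m,\qquad F=\nabla g/m,
\end{equation}
where $\sigma_j=\pm1$, all $\sigma_j=1$ if $m$ is odd, and $W$ has columns $a_1,\dots,a_n\in\R^3$. Then $(\A x^{m-1})_i=F(Wx)\cdot a_i$.

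\begin{lemma}\label{closed}
If $\Sym(\A)\le3$ and $\A$ satisfies {\rm(C)}, then $\A$ is a Q-tensor.
\end{lemma}
\begin{proof}
By Lemma \ref{dense} we may assume $m\ge3$. Let $X$ be a zero of $g$ with no zero coordinate, and let $X,Y$ span $F(X)^\perp$. Then
\begin{equation}\label{kappa}
g(\tau X+sY)=\kappa\tau^{m-2}s^2+(\text{terms divisible by }s^3).
\end{equation}
The Hessian of $g$ at $X$ is non-degenerate, $X$ is null for it, and $F(X)^\perp$ is the orthogonal complement of $X$ with respect to it. So $\kappa\ne0$ has the majority sign of the three numbers $\sigma_jX_j^{m-2}$. For odd $m$ this is the sign of $X_1+X_2+X_3$, because $(a^m+b^m)^{1/m}<a+b$ for $a,b>0$. Put $d=W^T\one$ for odd $m$. For even $m$ put $d=\pm\one$, with the majority sign of the $\sigma_j$. In both cases
\begin{equation}\label{dsign}
\kappa\,d\cdot x>0\quad\text{whenever }x\ge0\text{ and }Wx=X.
\end{equation}

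Fix $q$. Lemma \ref{dense} gives solvable vectors $q_k=q+\varepsilon_kd_k$ with $\varepsilon_k\downarrow0$ and $d_k\to d$. Let $x_k$ be solutions and $\xi_k=Wx_k$. By Carath\'eodory's theorem and passage to a subsequence, we may assume that all $x_k$ have the same support $\alpha$ and that the $a_i$, $i\in\alpha$, are independent. If $(x_k)$ is bounded, a limit point solves $\TCP(\A,q)$.

Otherwise assume $|x_k|\to\infty$ and $x_k/|x_k|\to\bar x$, and put $X=W\bar x\ne0$. Then $F(X)\cdot a_i\ge0$ for all $i$, with equality on a set $J\supset\alpha$. Hence $g(X)=0$ and $|\alpha|\le2$. For any fixed $x$, the slacks of $x+\lambda\bar x$ outside $J$ are positive when $\lambda$ is large.

If $|\alpha|=1$, the slacks of $x_k$ on $J$ are the entries of $q_k$. So $\lambda\bar x$ solves $\TCP(\A,q)$ for large $\lambda$.

Now let $|\alpha|=2$. The $a_i$, $i\in\alpha$, span $T=F(X)^\perp$, so $F(\xi_k)\cdot Y$ is bounded for each $Y\in T$.

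Suppose that $X$ has a zero coordinate, say $X_3=0$. Then $T$ is spanned by $X$ and $e_3$, and $g=\sigma_3\xi_3^m$ on $T$. The third coordinates of the $\xi_k$ are bounded, so we may assume that they tend to some $s$. Choose $x\ge0$ supported in $\alpha$ with $(Wx)_3=s$. The slacks of $x+\lambda\bar x$ on $J$ are the limits of those of $x_k$. So this vector solves $\TCP(\A,q)$ for large $\lambda$.

Suppose finally that $X$ has no zero coordinate. Write $\xi_k=\tau_kX+s_kY$, where $\tau_k\to\infty$ and $s_k/\tau_k\to0$. By \eqref{kappa},
$$mF(\xi_k)\cdot Y=(2\kappa+o(1))\tau_k^{m-2}s_k,\qquad mF(\xi_k)\cdot X=((m-2)\kappa+o(1))\tau_k^{m-3}s_k^2.$$
The first quantity is bounded. So the second tends to $0$, and it is eventually zero or of the sign of $\kappa$. Since $F(\xi_k)\cdot X=-q_k\cdot\bar x$, we get $q\cdot\bar x=0$ and then $\kappa\,d_k\cdot\bar x\le0$. This contradicts \eqref{dsign}.
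\end{proof}

\subsection{Tensors with one negative term}
For even order, the implication ${\rm Q}\Rightarrow{\rm R}_0$ of \cite{SP} needs no bound on the dimension or on the number of positive terms.

\begin{theorem}\label{one}
Let $m$ be even and $\A=\sum_{j=1}^pw_j^{\otimes m}-v^{\otimes m}$. Put $b(x)=\sum_j(w_j\cdot x)^m$ and
$$\gamma_\pm=\min\{b(x):x\ge0,\ v\cdot x=\pm1\},$$
with $\min\emptyset=\infty$. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] $\A$ is a Q-tensor.
\item[\rm(ii)] $\A$ satisfies {\rm(C)}.
\item[\rm(iii)] No point of $\Delta$ is orthogonal to $v$ and all the $w_j$, and $\gamma_+,\gamma_-$ are both greater than $1$ or both less than $1$.
\end{enumerate}
These conditions imply that $\A$ is an ${\rm R}_0$-tensor.
\end{theorem}
\begin{proof}
If some $z\in\Delta$ is orthogonal to $v$ and all the $w_j$, then $z\cdot\A x^{m-1}=0$ for all $x$, so $-\one$ is not solvable. Also $N_0$ is star-shaped about $z$. All three conditions then fail, so assume that there is no such $z$.

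Now $N_0$ is the disjoint union of the compact convex sets $\{x\in\Delta:b(x)^{1/m}\le\pm v\cdot x\}$. Each is non-empty exactly when $\gamma_\pm\le1$, and meets $N$ exactly when $\gamma_\pm<1$. This proves (ii)$\iff$(iii).

Let $x\ne0$ solve $\TCP(\A,\lambda v)$ and put $t=v\cdot x$. Then $b(x)-t^m+\lambda t=0$, so $t\ne0$. The complementarity conditions are the KKT conditions for minimizing the convex function $b$ on $\{y\ge0:v\cdot y=t\}$. Therefore
\begin{equation}\label{scalar}
(\gamma_{\operatorname{sign}t}-1)|t|^m+\lambda t=0.
\end{equation}
Taking $\lambda=0$ shows that (iii) implies ${\rm R}_0$. Lemma \ref{dense} then gives (i).

Conversely, assume (i). For $\lambda=-1$, equation \eqref{scalar} gives $\gamma_+>1$ or $\gamma_-<1$. This also holds if $0$ is the solution, since then $v\le0$ and $\gamma_+=\infty$. Likewise $\lambda=1$ gives $\gamma_->1$ or $\gamma_+<1$. Together these give (iii).
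\end{proof}

\subsection{Symmetric tensors with $\Sym(\A)\le3$}
Let $\A$ be a Q-tensor of the form \eqref{three}, and let $K=W\R^n_+$. Solving for $q=-\one$ gives $\xi^0\in K$ with $F(\xi^0)\cdot a_i>0$ for all $i$. Thus $K$ is pointed, $W$ has no zero on $\Delta$, and $g(\xi^0)>0$.

A triangulation of $K$ gives a continuous section of $W:\R^n_+\to K$, and the fibres of $W$ are convex. Hence $(N_0,N)$ is homotopy equivalent to the pair of subsets $\{g\le0\}$, $\{g<0\}$ of $K\setminus\{0\}$.

Solving for $q=-W^Th$ shows that each $h\in\R^3$ admits $\xi$ with
\begin{equation}\label{red}
\xi\in K,\qquad u:=F(\xi)-h\in K^*,\qquad u\cdot\xi=0.
\end{equation}
The last equation says $g(\xi)=h\cdot\xi$. In the next two proofs we assume that (C) fails and find $h$ for which \eqref{red} has no solution.

\begin{theorem}\label{odd}
Let $m$ be odd and $\Sym(\A)\le3$. If $\A$ is a Q-tensor, then it satisfies {\rm(C)}.
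\end{theorem}
\begin{proof}
Here $F\ge0$, and $g$ is odd and strictly increasing in each coordinate. Perturbing $F(\xi^0)$ gives $c_0>0$ that is positive on $K\setminus\{0\}$. So $L=K+\R^3_+$ is a pointed cone over the polygon $\Pi=\{\xi\in L:c_0\cdot\xi=1\}$. Fix $o\in\Pi$ with $o>0$.

The argument given above for $W$ also applies to the map $(x,e)\mapsto Wx+e$ on $\R^n_+\times\R^3_+$. Shrinking $e$ to $0$ does not increase $g$, and neither does moving in the direction $-o$ to $\partial L$. Hence $(N_0,N)$ is homotopy equivalent to $(\Gamma_0,\Gamma)$, where
\begin{equation}\label{gamma}
\Gamma_0=\{\xi\in\partial\Pi:g(\xi)\le0\},\qquad\Gamma=\{\xi\in\partial\Pi:g(\xi)<0\}.
\end{equation}
We record three consequences of monotonicity.
\begin{enumerate}
\item[(1)] If $\xi+\xi'=o$, then $g(\xi)+g(\xi')>0$. So $o$ never lies between two points of $\Gamma_0$, and each component of $\Gamma_0$ subtends an angle less than $\pi$ at $o$.
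\item[(2)] A plane through $0$ with no positive normal contains a non-zero vector $e\ge0$. In such a plane $g$ has exactly one zero line, and changes sign across it.
\item[(3)] If $h<0$ in \eqref{red}, then $u>0$. So $u\in L^*$ and $\xi\in\partial L$.
\end{enumerate}
Suppose that (C) fails. Then some component $I$ of $\Gamma_0$ contains $\Gamma$. Its endpoints $X_1,X_2$, which may coincide, are zeros of $g$.

\medskip\noindent\emph{Case 1: $I$ is not contained in an edge.}
By (2), the plane spanned by $X_1,X_2$ has a normal $h<0$. By (1), $h\cdot\xi>0$ in the interior of $I$ and $h\cdot\xi<0$ on $\partial\Pi\setminus I$. In particular, (3) shows that $0$ does not solve \eqref{red}. We have $g\le0$ on $I$ and $g\ge0$ on $\partial\Pi\setminus I$. So (3) and $g(\xi)=h\cdot\xi$ force $\xi=\lambda X_i$ with $\lambda>0$. Take $b$ in the interior of $I$ with $[X_i,b]\subset I$. Then $F(X_i)\cdot b\le0<h\cdot b$, so $u\cdot b<0$. This contradicts $u\in L^*$.

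\medskip\noindent\emph{Case 2: $I$ is contained in an edge.}
Let $E$ be the smallest face of $\Pi$ containing $I$, and let $c\in L^*$ vanish on $\Pi$ exactly along $E$. If $E$ is a vertex, then $c>0$ because $g$ is positive on $\R^3_+\setminus\{0\}$. If $E$ is an edge, then in its plane $g$ has two zero lines or a zero without a sign change, so $c>0$ by (2).

Let $\ell$ be positive on $I$; it will be specified below. Let $\xi$ solve \eqref{red} for $h=\varepsilon\ell-c$, with $\varepsilon>0$ small. We claim that
\begin{equation}\label{onE}
\xi\in\cone E,\qquad g(\xi)=\varepsilon\,\ell\cdot\xi,\qquad \xi\notin\cone I.
\end{equation}
By (3) and $h\cdot X_1>0$, we have $\xi=\lambda\hat\xi$ with $\lambda>0$ and $\hat\xi\in\partial\Pi$. On $I$ we have $g\le0$ while $h$ is positive, so $\hat\xi\notin I$. Thus $g(\xi)\ge0$ and $c\cdot\hat\xi\le\varepsilon\,\ell\cdot\hat\xi$.

If the claim failed along a sequence $\varepsilon\to0$, then along a subsequence $\hat\xi$ would tend to a vertex $v\in E$ through the interior of an edge $E'\ne E$. Let $e'$ be the direction of $E'$ from $v$. As $u$ vanishes on $E'$,
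$$F(\xi)\cdot v=\varepsilon\,\ell\cdot v\to0,\qquad F(\xi)\cdot e'\to-c\cdot e'<0.$$
Note that $g\ge0$ on $E'$. If $g(v)>0$, the first relation gives $\lambda\to0$, contrary to the second. If $g(v)=0$, the polynomial $g$ is non-decreasing along $E'$ near $v$, again contrary to the second. This proves \eqref{onE}. If $E$ is a vertex, then $E=I$ and \eqref{onE} is already a contradiction.

Let $E$ be an edge, and work in its plane. By Theorem \ref{syl} and parity, $g$ has exactly three zero lines there, with multiplicity: $\R X_1$, $\R X_2$ and a third line $\R D$. If $X_1=X_2$, that zero has even multiplicity and $D$ is simple. We choose $\ell$ as follows.
\begin{enumerate}
\item[(a)] Suppose that $X_1\ne X_2$ and $\R D$ is one of their lines, say $\R X_1$. Put $\ell=c_0$ and $Z=X_1$. The functional $F(Z)$ vanishes on the plane.
\item[(b)] Otherwise $D$ is simple, and $I$ lies in an open half-plane $H$ bounded by $\R D$. On $H\setminus\cone I$ we have $g>0$, so $F(D)=F(-D)$ is positive on $H$. The pointed cone over $E$ misses $D$ or $-D$. Choose $Z\in H$ so close to that vector that $g(Z)>0$, $Z\notin\cone E$, and $\ell:=F(Z)$ is positive on $I$.
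\end{enumerate}
Let $D'$ span the kernel of $\ell$ in the plane, and put $R(\eta)=F(\eta)\cdot D'$. In both cases $R(Z)=0$.

We also have $g(\xi)>0$. In (a) this follows from \eqref{onE}. In (b), equality $g(\xi)=0$ would give $\xi\in\R D$ and $F(Z)\cdot D=0$. But $\eta\mapsto F(\eta)\cdot D$ is a non-zero form on the plane, since $g$ has more than one zero line, and we choose $Z$ outside its finitely many zero lines.

Put $G(s)=g(\xi+sD')$, so that $G'(s)=mR(\xi+sD')$. Since $\ell$ is positive at $\xi$ and on $I$, the line $\xi+\R D'$ meets $\cone I$ in a parameter interval $[s_1,s_2]$. It does not contain $0$, and we orient $D'$ so that $s_1>0$. From $u\cdot(\xi+s_1D')\ge0$ we get $G'(0)\ge0$. As $G(0)>0=G(s_1)$, the function $G$ has a critical point in $[0,s_1)$ with positive value. It has another in $[s_1,s_2]$, which can be taken in the interior when $s_1<s_2$. These two points of $\cone E$, together with $Z$, give three distinct zero lines of $R$.

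On the other hand, $R$ is a non-zero combination of three powers of even degree $m-1$. By Theorem \ref{syl} and parity it has at most two zero lines, a contradiction.
\end{proof}

\begin{theorem}\label{even}
Let $m$ be even and $\Sym(\A)\le3$. If $\A$ is a Q-tensor, then it satisfies {\rm(C)}.
\end{theorem}
\begin{proof}
Type $(0,3)$ is excluded by $g(\xi^0)>0$, and Theorem \ref{one} covers types $(3,0)$ and $(2,1)$. So let $g=\xi_1^m-\xi_2^m-\xi_3^m$. Then $\{g\ge0\}=P\cup(-P)$, where $P=\{\xi:\xi_1\ge(\xi_2^m+\xi_3^m)^{1/m}\}$. H\"older's inequality gives
\begin{equation}\label{holder}
F(\xi)\cdot\xi'\ge0\qquad(\xi,\xi'\in P\setminus\{0\}),
\end{equation}
with equality only if $\xi,\xi'$ lie on the same boundary ray.

After changing the sign of the first row of $W$ if necessary, $\xi^0\in P$. Put $\ell=F(\xi^0)$ and $\Pi=\{\xi\in K:\ell\cdot\xi=1\}$. By \eqref{holder}, $\Pi$ misses $-P$. So on $\Pi$ the form $g$ has the sign of the concave function $\xi_1-(\xi_2^m+\xi_3^m)^{1/m}$. Radial projection from a relative interior point where $g>0$ shows that $(N_0,N)$ is homotopy equivalent to the pair \eqref{gamma}, with $\partial\Pi$ the relative boundary.

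Suppose that (C) fails. Then some component $I$ of $\Gamma_0$ contains $\Gamma$, and $\Gamma\ne\partial\Pi$.

\medskip\noindent\emph{Case 1: $\Gamma=\emptyset$.}
Then $\Pi\subset P$, and $g(X)=0$ for some $X\in\Pi$. Since $\Pi$ is a polytope, \eqref{holder} gives $\kappa>0$ with $F(X)\cdot(\eta-X)\ge\kappa|\eta-X|$ on $\Pi$. Hence $F(\eta)\cdot(\eta-X)\ge0$ for $\eta\in\Pi$ near $X$.

Take $h=\varepsilon\ell-F(X)$ with $\varepsilon>0$ small. Since $h\cdot X>0$, a solution of \eqref{red} has the form $\lambda\eta$ with $\lambda>0$ and $\eta\in\Pi$. From $h\cdot\eta\ge0$ we get $\kappa|\eta-X|\le\varepsilon$. Then
$$0\ge u\cdot(\eta-X)=\lambda^{m-1}F(\eta)\cdot(\eta-X)+F(X)\cdot(\eta-X)$$
forces $\eta=X$. But $g(X)=0<h\cdot X$.

\medskip\noindent\emph{Case 2: $\Gamma\ne\emptyset$ and $\Pi$ is a segment.}
Write $\Pi=[a,b]$ with $g(a)\ge0>g(b)$, and $\Pi\cap P=[a,X]$. Choose $h$ with $h\cdot X=0<h\cdot b$. The equation $g(\xi)=h\cdot\xi$ forces $\xi=\lambda X$ with $\lambda\ge0$. Since $F(X)\cdot b\le0$, we get $u\cdot b<0$, a contradiction.

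\medskip\noindent\emph{Case 3: $\Gamma\ne\emptyset$, $\Pi$ is a polygon and $I\ne\partial\Pi$.}
The endpoints $X_1\ne X_2$ of $I$ are zeros of $g$, and the complementary closed arc $J$ lies in $P$. Choose $h\ne0$ vanishing at $X_1,X_2$, non-negative on $I$ and non-positive on $J$. If the chord $[X_1,X_2]$ lies in $\partial\Pi$, it equals $J$, because $g>0$ in its interior. So $h$ is positive somewhere on $\Pi$, and $\xi=0$ is not a solution.

The points of $\Pi$ where $h$ is negative lie in the convex hull of $J$, hence in $P$. Therefore a solution has $g(\xi)=h\cdot\xi\ge0$ and lies in $P$. If it were interior to $K$, then $F(\xi)=h$ would vanish at both $X_1$ and $X_2$, contrary to \eqref{holder}. So $\xi\in\partial K$, and the signs on $I$ and $J$ give $g(\xi)=h\cdot\xi=0$. Thus $\xi$ is a positive multiple of $X_1$ or $X_2$, say of $X_1$.

Take $b\ne X_1$ with $[X_1,b]\subset I$. Then $F(X_1)\cdot b\le0\le h\cdot b$, and $u\cdot b\ge0$ makes both numbers zero. Hence $F(X_1)$ vanishes on $h^\perp$, which contains $X_2$. This contradicts \eqref{holder}.

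\medskip\noindent\emph{Case 4: $\Pi$ is a polygon and $I=\partial\Pi$.}
There is a zero $X\in\partial\Pi$ of $g$. The interior of $P$ meets $K$ but not $\partial K$, so $P\subset K$. A supporting plane of $K$ at $X$ is therefore tangent to $P$, and $F(X)\in K^*$.

Take $h=F(X)-\varepsilon\ell$. Every solution has $g(\xi)\le0$. This is clear on $\partial K$. In the interior, $F(\xi)\cdot X=h\cdot X<0$, so $\xi\notin P$.

By semialgebraic choice \cite{BCR}, on some interval $(0,\varepsilon_0)$ there is a $C^1$ family $x(\varepsilon)$ of solutions of $\TCP(\A,-W^Th)$ with constant support. Put $\xi=Wx$ and $\rho=-g(\xi)\ge0$, and let primes denote derivatives in $\varepsilon$. Since $u\cdot\xi'=0$, we have $\rho'=-m\,h\cdot\xi'$. Differentiating $\rho=-h\cdot\xi$ gives $\rho'=\ell\cdot\xi-h\cdot\xi'$. Thus
$$\rho'=\frac m{m-1}\,\ell\cdot\xi,\qquad \rho=\varepsilon\,\ell\cdot\xi-F(X)\cdot\xi\le\frac{m-1}m\,\varepsilon\rho'.$$
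So $\rho\,\varepsilon^{-m/(m-1)}$ is non-decreasing, and $\rho=o(\varepsilon)$. It follows that $\rho'\to0$, and hence $\xi\to0$, along some sequence $\varepsilon\to0$. In the limit $-F(X)\in K^*$. This is impossible, since $0\ne F(X)\in K^*$ and $K$ has interior points.
\end{proof}

Lemma \ref{closed} and Theorems \ref{odd} and \ref{even} describe all Q-tensors of symmetric rank at most three. They include tensors whose degree is not defined.

\begin{example}
Let $m$ be even and $f=(x_1+x_2+x_3)^m-(2x_1-2x_2)^m-x_3^m$. Since $\A e_3^{m-1}=(1,1,0)^T$, the tensor is not ${\rm R}_0$, and $e_3$ is an isolated point of $N_0$. On the rest of the segment $\{x\in\Delta:x_1=x_2\}$ we have $f>0$. So $e_1,e_2\in N$ lie in different components of $N_0$, and $\A$ is a Q-tensor.
\end{example}

\subsection{Symmetric matrices with two negative eigenvalues}
Let $M$ be symmetric with exactly two negative eigenvalues, counted with multiplicity. Its spectral decomposition gives $M=M_+-V^TV$, where $M_+$ is positive semidefinite and $V\in\R^{2\times n}$. Put $|M|=M_++V^TV$ and
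$$\psi(t)=\min_{x\ge0}\bigl\{x\cdot Mx+2|t-Vx|^2\bigr\},\qquad t\in\R^2.$$
This is a convex quadratic program. In fact $\psi(t)+2|t|^2$ is the squared distance from $(0,2t)$ to the polyhedral cone $\{(M_+^{1/2}x,Vx):x\ge0\}$. So $\psi$ is positively homogeneous of degree two and of class $C^1$, with $\nabla\psi(t)=4(t-Vx)$ for any minimizer $x$.

\begin{theorem}\label{two}
For a symmetric matrix $M$ with exactly two negative eigenvalues, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] $M$ is a Q-matrix.
\item[\rm(ii)] $M$ satisfies {\rm(C)}.
\item[\rm(iii)] The kernel of $M$ misses $\Delta$, and on the unit circle either $\psi$ has no zero, or at least two components of $\{\psi\le0\}$ contain points where $\psi<0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(ii)$\implies$(i) is Lemma \ref{dense}.

(iii)$\implies$(ii): The kernel condition gives $Vx\ne0$ on $N_0$, and $\psi(Vx)\le x\cdot Mx$. So $x\mapsto Vx/|Vx|$ maps $N_0$ into $\{\psi\le0\}$ and $N$ into $\{\psi<0\}$. The objective defining $\psi$ is convex in $x$ and in $t$ separately. A partition of unity therefore gives a continuous choice $x(t)\ge0$ with negative objective on $\{\psi<0\}$. Straight-line homotopies show that, after normalization, it is a homotopy inverse of $N\to\{\psi<0\}$. If (C) failed, $\{\psi<0\}$ would thus contract to a point within $\{\psi\le0\}$ on the circle, which (iii) excludes.

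(i)$\implies$(iii): The kernel condition follows from the solvability of $-\one$. On $\R^n\times\R^2$ define
$$\langle(x,e),(x',e')\rangle=x\cdot Mx'+2e\cdot e',\qquad\varphi(\xi)=\langle\xi,\xi\rangle,\qquad\pi(x,e)=Vx+e,$$
and put $K=\R^n_+\times\R^2$. Then $\psi(t)$ is the minimum of $\varphi$ on $K\cap\pi^{-1}(t)$. On $\ker\pi$ we have $\varphi(x,e)=x\cdot|M|x\ge0$. Applying this to $\xi-Y$ gives
\begin{equation}\label{star}
\varphi(\xi)<0,\quad\varphi(Y)\le0,\quad\langle\xi,Y\rangle\ge0\quad\Longrightarrow\quad\pi\xi\ne\pi Y.
\end{equation}
Given $\zeta=(z,e)$, let $x$ solve $\LCP(M,-Mz)$, and put $\xi=(x,e)$ and $\eta=(x-z,0)$. Then
\begin{equation}\label{split}
\zeta=\xi-\eta,\qquad\xi\in K,\qquad\langle\eta,Y\rangle\ge0\ \ (Y\in K),\qquad\langle\xi,\eta\rangle=0.
\end{equation}
In particular $\varphi(\zeta)=\varphi(\xi)+\varphi(\eta)$.

Suppose that (iii) fails. Then $\psi$ has a zero on the circle, and one component $I$ of $\{\psi\le0\}$ contains all points where $\psi<0$. If $I$ is not the whole circle, let $t_1,t_2$ be its endpoints. Choose $X_i\in K$ with $\pi X_i=t_i$ and $\varphi(X_i)=0$, taking $X_1=X_2$ if $I$ is a point. Put $\beta=\langle X_1,X_2\rangle$.

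\medskip\noindent\emph{Case 1: $\beta>0$.}
The rays through $t_1\ne t_2$ cut the plane into two open sectors $S,S'$, with $\psi\le0$ on $S$ and $\psi\ge0$ on $S'$. The span of $X_1,X_2$ has signature $(1,1)$ and $\varphi$ has two negative squares. So there is $\zeta$ with $\langle\zeta,X_1\rangle=\langle\zeta,X_2\rangle=0$ and $\varphi(\zeta)<0$. By \eqref{star}, $\pi$ maps
$$\Omega=\{\xi:\varphi(\xi)<0,\ \langle\xi,X_1\rangle\ge0,\ \langle\xi,X_2\rangle\ge0\}$$
into $S\cup S'$. If $\xi,\xi'\in\Omega$ and $\langle\xi,\xi'\rangle<0$, then $[\xi,\xi']\subset\Omega$, so $\pi\xi$ and $\pi\xi'$ lie in the same sector.

Both $\pm\zeta$ belong to $\Omega$, and their images lie in different sectors. This is clear if $t_2=-t_1$. Otherwise write $\pi\zeta=at_1+bt_2$. Then
$$0\le\varphi(\zeta-aX_1-bX_2)=\varphi(\zeta)+2ab\beta,$$
so $ab>0$, which gives the assertion. Choose the sign of $\zeta$ so that $\pi\zeta\in S'$.

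In \eqref{split} we have $\langle\xi,X_i\rangle=\langle\eta,X_i\rangle\ge0$, and $\varphi(\xi)$ or $\varphi(\eta)$ is negative. If $\varphi(\xi)<0$, then $\xi\in\Omega$ and $\langle\xi,\zeta\rangle=\varphi(\xi)<0$, so $\pi\xi\in S'$. This contradicts $\psi(\pi\xi)\le\varphi(\xi)<0$. If $\varphi(\eta)<0$, then $\eta\in\Omega$ and $\langle\eta,-\zeta\rangle=\varphi(\eta)<0$, so $\pi\eta\in S$. Hence some $Y\in K$ has $\pi Y=\pi\eta$ and $\varphi(Y)\le0$, contrary to \eqref{star}.

\medskip\noindent\emph{Case 2: $\beta\le0$.}
Now $\varphi\le0$ on $\cone(X_1,X_2)$. The first components of the $X_i$ are non-zero, and $x\cdot|M|x>0$ on $\Delta$. So $\pi$ vanishes on no non-trivial non-negative combination of $X_1,X_2$. It follows that $t_2\ne-t_1$ and that $I$ is the short arc between $t_1$ and $t_2$.

Let $y\ne0$ be the first component of $X_1+X_2$. Take $x_0,x$ as in \eqref{cross} with $q=My$ and $d=-\one$. Use $x_0$ in \eqref{split} with $\zeta=-X_1-X_2$. Then $\eta=(v,0)$, where $v=x_0+y\ge0$ and $Mv\ge0$, so $\varphi(\eta)\ge0$. Also $\langle\xi,X_i\rangle=\langle\eta,X_i\rangle-\beta\ge0$.

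If $\varphi(\xi)<0$, then $\pi\xi\in\cone I=\pi\cone(X_1,X_2)$, contrary to \eqref{star}. Since $\varphi(\xi)+\varphi(\eta)=2\beta\le0$, we conclude that $v\cdot Mv=0$. As $x_0\cdot Mv=0$, also $y\cdot Mv=0$. By \eqref{cross}, $x\cdot Mv=0$. Hence
$$0\le v\cdot(Mx+My-\varepsilon\one)=-\varepsilon\,\one\cdot v<0,$$
a contradiction.

\medskip\noindent\emph{Case 3: $I$ is the whole circle.}
A unit zero $t$ of $\psi$ is now a maximum, so a corresponding minimizer $y$ has $Vy=t$. Its optimality conditions give $My\ge0$, and $My\ne0$ by the kernel condition. Moreover, $Mz\ge0$ implies $z\cdot Mz\ge0$. To see this, apply \eqref{star} to $(z,0)$ and a minimizer $Y\in K$ over $Vz$.

Take $x_0,x$ as in \eqref{cross} with $q=-My$ and $d=\one$. Then $w=M(x_0-y)\ge0$, so $Mx_0\ge0$ and $x_0\ne0$. From $0\le(x_0-y)\cdot w=-y\cdot w\le0$ and $y\cdot My=0$, we get $x_0\cdot My=0$. Hence
$$0=x_0\cdot(Mx-My+\varepsilon\one)=x\cdot Mx_0+\varepsilon\,\one\cdot x_0>0,$$
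a contradiction.
\end{proof}

For copositive $M$, the conclusion of Case 2 is also a consequence of \cite{GowdaQ}.

\subsection{The range of the criterion}

\begin{theorem}\label{main}
Let $\A$ be a real symmetric tensor of order $m\ge2$. Suppose that
\begin{enumerate}
\item[\rm(a)] $\Sym(\A)\le3$, or
\item[\rm(b)] $m$ is even and $\A$ has type $(p,1)$ or $(0,s)$ for some $p$ or $s$, or
\item[\rm(c)] $m=2$ and $\A$ has at most two negative eigenvalues.
\end{enumerate}
Then $\A$ is a Q-tensor if and only if it satisfies {\rm(C)}.
\end{theorem}
\begin{proof}
For type $(0,s)$ we have $N_0=\Delta$, so (C) fails and $-\one$ is not solvable. The other cases are Lemma \ref{closed} and Theorems \ref{one}--\ref{two}.
\end{proof}

To compare (C) with the degree test, we use the orthant version of the classical formula for the index of a gradient field \cite{Arnold}.

\begin{lemma}\label{euler}
A symmetric ${\rm R}_0$-tensor has $\deg\A=1-\chi(N)$, where $\chi$ is the Euler characteristic.
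\end{lemma}
\begin{proof}
By Sard's theorem, choose $q>0$ such that every solution is strictly complementary and has a non-singular Hessian $H$ of $f$ on its support. The solution $0$ contributes $1$ to the degree, and every other solution $x$ contributes $\operatorname{sign}\det H$.

After scaling, the non-zero solutions are exactly the KKT points of $f$ with negative value on the simplex $\{x\ge0:q\cdot x=1\}$. On the support, $Hx=-m(m-1)q$. So $x$ is a negative direction of $H$ that is $H$-orthogonal to the face of this simplex. Thus $\operatorname{sign}\det H=-(-1)^i$, where $i$ is the Morse index on the face. Morse theory with inequality constraints \cite[Chapter 3]{JJT} attaches one $i$-cell for each such point, so $\chi(N)=\sum(-1)^i$.
\end{proof}

\begin{corollary}\label{degcor}
An ${\rm R}_0$-tensor in one of the classes of Theorem \ref{main} is a Q-tensor if and only if its degree is non-zero.
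\end{corollary}
\begin{proof}
Sufficiency is \cite[Theorem 3.2]{GowdaP}. For a Q-tensor in these classes, the proofs above show that $N$ has the homotopy type of a circle or of a finite set, possibly empty. By (C) it is not contractible, so $\chi(N)\ne1$.
\end{proof}

Two examples show that these classes cannot be enlarged by allowing more terms.

\begin{example}\label{ex22}
For every even $m\ge4$, there is an ${\rm R}_0$ Q-tensor of type $(2,2)$ and dimension $2$ with $N$ contractible. Let
$$g(\xi)=\xi_1^m+\xi_2^m-2^{-m/2}\bigl((\xi_1+\xi_2)^m+(\xi_1-\xi_2)^m\bigr).$$
On the unit circle, $g=c(\theta)-c(\pi/4-\theta)$ with $c=\cos^m+\sin^m$, and $c'<0$ on $(0,\pi/4)$. So the zeros of $g$ are the odd multiples of $\pi/8$, and they are simple.

Let $a_1,a_2$ be the unit vectors at the angles $-\pi/8+\varepsilon$ and $5\pi/8-\varepsilon$, and put $f(x)=g(x_1a_1+x_2a_2)$. For small $\varepsilon>0$, the tensor is ${\rm R}_0$ and $N$ is an interval. By symmetry, $\A e_1^{m-1}=(\alpha,\beta)^T$ and $\A e_2^{m-1}=(\beta,\alpha)^T$. As $\varepsilon\to0$, $\alpha$ tends to $0$ and $\beta$ has a positive limit, so $0<\alpha<\beta$ for small $\varepsilon$. If $q\not\ge0$ has least entry $q_i$, then $(-q_i/\alpha)^{1/(m-1)}e_i$ is a solution. Hence $\A$ is a Q-tensor.
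\end{example}

\begin{example}\label{ex13}
For every $m\ge2$, there is an ${\rm R}_0$ Q-tensor $w^{\otimes m}-v_1^{\otimes m}-v_2^{\otimes m}-v_3^{\otimes m}$ of dimension $5$ with $N$ contractible.

\emph{Step 1: a degenerate form.} We start from the matrix of inversive products of five circles in an Apollonian packing,
$$M=\begin{pmatrix}-1&1&1&1&1\\1&-1&1&1&1\\1&1&-1&1&1\\1&1&1&-1&7\\1&1&1&7&-1\end{pmatrix}.$$
Its eigenvalues are $7,0,-2,-2,-8$. So $M_{ij}=B(a_i,a_j)$ for vectors $a_i\in\R^4$ and a form $B$ of signature $(1,3)$. The vectors $a_1,a_2,a_3$ form a basis with either $a_4$ or $a_5$. The vector $\nu=a_1+a_2+(3-2\sqrt3)a_3+a_4$ is null, and $\tau=B(\nu,\cdot)$ is positive on every $a_i$. Put
$$f_0(x)=\tau\Bigl(\sum x_ia_i\Bigr)^{m-2}\,x\cdot Mx.$$
On each of the nine edges $ij\ne45$ of $\Delta$, we have $x\cdot Mx=-(x_i-x_j)^2$. So $f_0$ has a non-degenerate maximum $0$ at the midpoint, where $\partial_kf_0>0$ for $k\ne i,j$. For forms $f$ near $f_0$, the maximum $\mu_{ij}(f)$ on that edge depends smoothly on $f$. Put $\sigma_{ij}=-1$ on the path with edges $14,12,23,35$, and $\sigma_{ij}=1$ on the other five edges.

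\emph{Step 2: if $f$ is close enough to $f_0$ and all $\sigma_{ij}\mu_{ij}(f)>0$, then $f$ defines a Q-tensor.} The nine vectors $b_{ij}=e_i+e_j$ span $\R^5$ and satisfy
$$2b_{14}+b_{12}+b_{23}+2b_{35}=2b_{13}+b_{24}+b_{34}+b_{15}+b_{25}.$$
So each unit vector $q_0$ has $\sigma_{ij}\,q_0\cdot b_{ij}<0$ for some edge. For $q$ near $q_0$, let $\bar x$ maximize $f(x)/|q\cdot x|^m$ on a fixed short piece of that edge around its midpoint. As $f\to f_0$, the point $\bar x$ tends to the midpoint uniformly in $q$, and $f(\bar x)$ has sign $\sigma_{ij}$. Hence $\lambda^{m-1}=-q\cdot\bar x/f(\bar x)$ defines a positive $\lambda$ tending to infinity.

By stationarity and homogeneity, the $i$th and $j$th slacks of $\lambda\bar x$ vanish. The other slacks are positive for $f$ close to $f_0$. So all $q$ near $q_0$ are solvable. Compactness of the unit sphere and homogeneity finish this step.

\emph{Step 3: such an $f$ can have four terms.} Since $\nu$ is null, there are linear forms $z,l_1,l_2,l_3$ with $l_1+l_2+l_3=0$ and $B(\xi,\xi)=\tau z-l_1^2-l_2^2-l_3^2$. The form
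$$g_\delta=\frac2{m(m-1)\delta^2}\Bigl[3\Bigl(\tau+\frac{m-1}6\delta^2z\Bigr)^m-\sum_{j=1}^3(\tau+\delta l_j)^m\Bigr]$$
is a polynomial in $\delta$, and $g_0(\xi)=\tau(\xi)^{m-2}B(\xi,\xi)$. Consider $f(x)=g_\delta(\sum x_ia_i')$.

At $\delta=0$ and $a'=a$, the derivative of $\mu_{ij}$ in a direction $\dot a$ is a positive multiple of $B(a_i+a_j,\dot a_i+\dot a_j)$. These nine numbers can be prescribed freely: take $\dot a_3=0$, use $\dot a_2$ for the edge $23$, then $\dot a_1$ for $12$ and $13$, and then $\dot a_4,\dot a_5$ for the rest. By the implicit function theorem, for small $\delta>0$ there are $a_i'$, tending to $a_i$, with $\mu_{ij}(f)=\sigma_{ij}\delta$. This gives a Q-tensor of the stated shape, and $w,v_1,v_2,v_3$ are positive vectors.

\emph{Step 4: $N$ is contractible and the tensor is ${\rm R}_0$.} On $\Delta$, the form $f$ has the sign of the concave function $r(x)=w\cdot x-(\sum_j(v_j\cdot x)^m)^{1/m}$. It is negative on the five vertices and on the four edges of the path. Every other face contains an edge outside the path, and hence a relative interior point where $r>0$. Project radially from these points, in order of decreasing dimension of the faces. This deformation retracts $N$ onto the path.

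Finally, a solution $x\in\Delta$ of $\TCP(\A,0)$ would be a critical point of $r$ on its face, with value $0$. By concavity the maximum of $r$ on that face would be $0$, and there is no such face.
\end{example}

\begin{theorem}\label{sharp}
For even $m$, condition {\rm(C)} characterizes the Q-property among all tensors of type $(p,s)$, in all dimensions, if and only if
$$p=0,\quad\text{or}\quad s\le1,\quad\text{or}\quad p+s\le3,\quad\text{or}\quad m=s=2.$$
For odd $m\ge3$, it does so among all tensors of symmetric rank at most $r$ if and only if $r\le3$. The same classification holds for the criterion $\deg\A\ne0$ among ${\rm R}_0$-tensors.
\end{theorem}
\begin{proof}
The listed cases are covered by Theorem \ref{main} and Corollary \ref{degcor}. Any other type has $p\ge1$ and $s\ge3$, or has $m\ge4$ and $p,s\ge2$. It therefore contains Example \ref{ex13} or Example \ref{ex22}. For odd $m$ and $r\ge4$, use Example \ref{ex13}. Both examples violate (C), and have degree zero by Lemma \ref{euler}.
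\end{proof}

\section{Conclusion}
One condition on the sign of $\A x^m$ decides the Q-property for real symmetric rank at most three, for even order tensors with at most one negative term, and for symmetric matrices with at most two negative eigenvalues. Apart from the trivial type $(0,s)$, no further bounds on the numbers of terms have this property.

Two problems remain. At symmetric rank four, Example \ref{ex13} and the tensor $-\one^{\otimes m}$ both have contractible negative sets, and only the first is a Q-tensor. It would be of interest to find the extra information that decides the Q-property there. Also, for tensors of order at least three that are not ${\rm R}_0$ and lie outside our classes, we have derived from (C) only the density of the solvable vectors. We do not know up to which rank Lemma \ref{closed} remains true.

\begin{thebibliography}{99}
\bibitem{AC} M. Aganagi\'c, R. W. Cottle, A note on Q-matrices, Math. Program. 16 (1979), 374--377.
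\bibitem{AR} A. Ambrosetti, P. H. Rabinowitz, Dual variational methods in critical point theory and applications, J. Funct. Anal. 14 (1973), 349--381.
\bibitem{Arnold} V. I. Arnold, Index of a singular point of a vector field, the Petrovskii--Oleinik inequality, and mixed Hodge structures, Funct. Anal. Appl. 12 (1978), 1--12.
\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.
\bibitem{CGLM} P. Comon, G. Golub, L.-H. Lim, B. Mourrain, Symmetric tensors and symmetric tensor rank, SIAM J. Matrix Anal. Appl. 30 (2008), 1254--1279.
\bibitem{CPS} R. W. Cottle, J.-S. Pang, R. E. Stone, The Linear Complementarity Problem, Academic Press, 1992.
\bibitem{GK} K. Ghorbal, C. Kozaily, On covering smooth manifolds with overlapping simplices: an inductive characterization of Q-matrices, arXiv:2203.12333.
\bibitem{GowdaQ} M. S. Gowda, On Q-matrices, Math. Program. 49 (1990), 139--141.
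\bibitem{GowdaP} M. S. Gowda, Polynomial complementarity problems, arXiv:1609.05267.
\bibitem{GLQX} M. S. Gowda, Z. Luo, L. Qi, N. Xiu, Z-tensors and complementarity problems, arXiv:1510.07933.
\bibitem{Howe} R. Howe, On a class of linear complementarity problems of variable degree, in: Homotopy Methods and Global Convergence, Plenum, 1983, 155--177.
\bibitem{HSW} Z.-H. Huang, Y.-Y. Suo, J. Wang, On Q-tensors, arXiv:1509.03088.
\bibitem{JJT} H. Th. Jongen, P. Jonker, F. Twilt, Nonlinear Optimization in Finite Dimensions, Kluwer, 2000.
\bibitem{Murty} K. G. Murty, On the number of solutions to the complementarity problem and spanning properties of complementary cones, Linear Algebra Appl. 5 (1972), 65--108.
\bibitem{PGS} S. Pratihar, M. S. Gowda, K. C. Sivakumar, Linear complementarity properties of some classes of banded matrices, arXiv:2603.10322.
\bibitem{Reznick} B. Reznick, On the length of binary forms, in: Quadratic and Higher Degree Forms, Springer, 2013; arXiv:1007.5485.
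\bibitem{SP} S. Sharma, K. Palpandi, A criterion for Q-tensors, arXiv:2304.08119.
\bibitem{SSW} K. C. Sivakumar, P. Sushmitha, M. Wendler, Karamardian matrices: a generalization of Q-matrices, arXiv:2005.08171.
\bibitem{SQ} Y. Song, L. Qi, Properties of tensor complementarity problem and some classes of structured tensors, arXiv:1412.0113.
\end{thebibliography}
\end{document}
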